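# Robust Learning via a Universal Sparsifying Front End

Claude

*Autonomous unpublished manuscript*

**Abstract.** A front end defense preprocesses the input and leaves the classifier to be trained in the usual way. We show that a front end built without labels can compete with the best possible robust classifier, up to an arbitrarily small power of the data dimension $N$. We assume that the data is a Lipschitz image of a Gaussian vector of any dimension, and that the $\ell_\infty$ attack budget $\epsilon$ is at least a fixed fraction of the Lipschitz constant. For every $\gamma>0$, we obtain polynomially many robust features such that *every* robust classifier is approximately a linear combination of $O(N^\gamma)$ of them. A linear SVM trained on these features, using only clean examples, then matches the optimal robust accuracy for budget $\epsilon$ against all white box attacks of budget $\epsilon N^{-\gamma}$. If the features need not be robust, polylogarithmic sparsity suffices. Converse results show that the front end must be overcomplete and adapted to the data, and that a polylogarithmic loss in the certificate is unavoidable.

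## I. Introduction

The standard response to adversarial perturbations [1], [2] is to train against them, separately for each task [3]. Gopalakrishnan, Marzi, Cekic, Madhow and Pedarsani [4] proposed instead to place a sparsifying front end before a conventionally trained classifier. Their white box guarantee applies to random linear classifiers, localized bases, and perturbations too small to change the retained coefficients. They suggested that learned overcomplete dictionaries should do better, and left open whether a front end can compete with adversarial training at large budgets.

The linear case shows what to hope for. The largest output distortion of $w^Tx$ is $\epsilon\|w\|_1$, so robust linear classifiers have small $\ell_1$ norm. Sampling pixels in proportion to $|w_i|$ approximates any such classifier by a sparse one. The pixels therefore form a single dictionary of robust features in which all robust linear classifiers are sparse.

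A nonlinear classifier with small distortion has a locally linear model $w_{\rm eq}(x)$ of small $\ell_1$ norm at each input, but the relevant pixels change with $x$. We show that a common dictionary nevertheless exists.

### A. Contributions

- For smoothly generated data, we prove that one label-free dictionary of $N^{O(1)}$ robust features represents all robust classifiers with sparsity and $\ell_1$ norm $O(N^\gamma)$ (Theorem 1). There is no condition on the SNR, the latent dimension, or the classifier's architecture.
- We deduce that conventional training behind this front end attains the optimal robust accuracy, with a loss of $N^\gamma$ in the budget (Theorem 2).
- Without robustness of the individual features, we reduce the sparsity to $(\log N)^{O(1)}$ (Theorem 3).
- We prove lower bounds on the dictionary size and the coefficients, and rule out dictionaries chosen independently of the data (Theorem 4).

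These are existence results. We do not claim that the front end can be constructed or evaluated efficiently.

### B. Notation

We write $|\cdot|$ for the Euclidean norm. An unmarked $\|\cdot\|$ is the Hilbert–Schmidt norm of a tensor or the $L^2$ norm of a function. Projections are orthogonal, and $y,y',y_i$ denote standard Gaussian vectors. The constants $C,c$ depend only on the parameters fixed in the statement at hand, never on dimensions.

For a linear map $X$, we have $\mathbb E|Xy|^2=\|X\|^2$. Jensen's inequality gives $\mathbb E|Xy|^4\le3\|X\|^4$ and $\mathbb E|Xy|^8\le105\|X\|^8$. We also use two standard facts.

- *Sudakov's inequality* [5]: a set $S$ with $\mathbb E\sup_{v\in S}\langle v,y\rangle\le W$ is covered by $\exp(CW^2/r^2)$ balls of radius $r$.
- *Change of measure:* for probability measures $\nu,\nu'$ and an event $B$, data processing gives
$$\nu(B)\le\frac{{\rm KL}(\nu\|\nu')+\log2}{\log(1/\nu'(B))}.\tag{1}$$

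## II. Related Work

### A. Sparsity-Based Defenses

Sparsifying front ends were analyzed in [4], [6]. Later certificates use a gap in a sparse encoder [7] or a robust low-rank projection [8]. They certify a given model under a condition on its representation. Our guarantee compares with all classifiers and holds for all labelings of the data.

### B. Other Provable Defenses

Randomized smoothing [9] certifies an $\ell_\infty$ radius smaller than its per-pixel noise by a factor of order $\sqrt N$. This is unavoidable for additive noise that must protect every base classifier [10]. The random partitions of Głuch and Urbanke [11] give a comparison with the optimal classifier for $\ell_2$ attacks, losing a factor proportional to the doubling dimension of the data. That dimension can be of order $N$ in our model. Label-free spectral features support accurate linear classification [12], but that guarantee does not cover attacks.

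### C. Structure of Lipschitz Functions

The closest structural result is due to Austin [13]: under suitable product measures, $\ell_\infty$-Lipschitz functions essentially depend on boundedly many coordinates. This fails for our data model, as the example in Theorem 4(c) shows. De et al. [14] sparsify suprema of Gaussian processes, one function at a time.

Our proofs draw on several known ideas. Measuring a set of gradients by its Gaussian width follows Eldan [15]. The conditioning in Lemma 1 is related to correlation rounding [16]. Lemma 4 is a Gaussian version of the principle that bias forces low rank [17]. The random threshold in Theorem 2 comes from [18].

## III. A Universal Front End

### A. Problem Setup

We use the generative model of Fawzi, Fawzi and Fawzi [19].

**Assumption.** The input distribution $\mu$ on $\mathbb R^N$, $N\ge2$, is *$\sigma$-smooth*. This means that it is the law of $x=G(z)$, where $z\sim\mathcal N(0,I_n)$ for some $n$, and
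$$\|G(z)-G(z')\|_\infty\le\sigma|z-z'|.$$

Only individual pixels need be Lipschitz in $z$. Examples include Gaussian data with arbitrary correlations and pixel variances at most $\sigma^2$, and the outputs of Lipschitz generative networks. Another is sparse data $x=\Psi a$, where $\Psi$ is any orthonormal basis and the $a_i$ are independent soft-thresholded $\mathcal N(0,\sigma^2)$ variables.

For a label $l\in\{\pm1\}$ with any joint distribution with $x$, define
$${\rm Risk}(h,\epsilon)=\Pr\big(h(x+e)\ne l\text{ for some }\|e\|_\infty\le\epsilon\big).$$
Let ${\rm Risk}^*(\epsilon)$ be its infimum over all Borel classifiers $h$. No training procedure can do better.

We assume $\epsilon\ge\sigma/\kappa$ for a fixed $\kappa$. This is the large budget regime: for balanced classes, Gaussian isoperimetry rules out robustness at $\epsilon\gg\sigma$ [19].

### B. Front End Description

Let $\mathcal F_\epsilon$ be the class of functions $g:\mathbb R^N\to[-1,1]$ satisfying
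$$|g(x)-g(x')|\le\|x-x'\|_\infty/\epsilon.$$
A front end $f:\mathbb R^N\to[-1,1]^M$ is **$(K,\delta)$-universal** if every $g\in\mathcal F_\epsilon$ has weights $w\in\mathbb R^M$ with
$$\|w\|_0\le K,\qquad\|w\|_1\le K,\qquad\|g-w^Tf\|_{L^2(\mu)}\le\delta.$$
It is **robust** if each of its coordinates belongs to $\mathcal F_\epsilon$. In that case the white box distortion satisfies
$$|w^Tf(x+e)-w^Tf(x)|\le\|w\|_1\|e\|_\infty/\epsilon\quad\text{for all }x,e.\tag{2}$$

We build $f$ by dividing the robust classifiers into polynomially many clusters, each close to a low-dimensional subspace. Each cluster contributes a block of features, which are signed averages of its members. A classifier is then represented using just one block. Thus the retained coefficients depend on the task, whereas in [4] they depend on the input.

### C. Main Results

**Theorem 1.** *For all $\kappa,\delta,\gamma>0$ there is a constant $C$ with the following property. For every $\sigma$-smooth $\mu$ and every $\epsilon\ge\sigma/\kappa$, there is a robust $(CN^\gamma,\delta)$-universal front end with $M\le N^C$.*

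**Theorem 2.** *In the same setting, for $N\ge N_0(\kappa,\delta,\gamma)$, there are a front end $f$ with $M\le N^C$ and a number $K$ such that the following holds for every labeling. Let $\hat w$ minimize the hinge loss on $\lceil N^\gamma\rceil$ independent clean examples, subject to $\|w\|_1\le K$. Draw $b$ uniformly from $[-1,1]$ and set $\hat h={\rm sgn}(\hat w^Tf-b)$. Then*
$$\mathbb E\,{\rm Risk}(\hat h,\epsilon N^{-\gamma})\le{\rm Risk}^*(\epsilon)+\delta.$$

Here the adversary knows $f$, $\hat w$ and $b$.

**Theorem 3.** *In the setting of Theorem 1, there is a $(C(\log N)^C,\delta)$-universal front end, not necessarily robust, with $M\le N^C$ and $C=C(\kappa,\delta)$.*

We first treat multilinear models, and then pass to arbitrary classifiers through their locally linear representation. Theorem 3 is proved in the Appendix.

## IV. Analysis for Multilinear Models

### A. Ensembles of Tensors

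An *ensemble* is a random vector $X$ taking finitely many values in a Hilbert space. Define
$$\mathsf d(X;H,D)=\min_{\{V_i\}}\ \mathbb E\min_i{\rm dist}(X,V_i)^2,$$
where the outer minimum is over lists of at most $e^H$ subspaces of dimension at most $D$. Whenever an ensemble below depends on Gaussian parameters, the minimization is continuous and over a compact set. We may therefore choose minimizing lists measurably.

Let $T$ be an ensemble of tensors in $(\mathbb R^n)^{\otimes k}$. A *slice* of $T$ is obtained by contracting a slot with a Gaussian vector. The *fiber* $T^{(i)}(\mathbf y)\in\mathbb R^n$ is obtained by contracting all slots except the $i$th with independent Gaussian vectors. Set
$$\rho_H(T)=\sum_{i=1}^k\mathbb E_{\mathbf y}\,\mathsf d\big(T^{(i)}(\mathbf y);H,1\big).$$
This is small when the direction of a typical fiber can be specified with $H$ nats. We show that the whole tensor then lies near one of $e^{O(H)}$ low-dimensional subspaces.

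**Proposition 1.** *For all $k\ge1$ and $\eta,\gamma>0$ there is $C$ such that, for every $H\ge1$ and every ensemble $T$ of order $k$,*
$$\mathsf d(T;CH,Ce^{\gamma H})\le\eta\,\mathbb E\|T\|^2+4^{k-1}\rho_H(T).$$

The proof uses the following inequality twice. For a projection $Q$ and vectors $v,v',v''$, expanding $|Q(v-v'-v'')|^2\ge0$ gives
$$|Qv|^2\le|v-v'|^2+|v-v''|^2+2\langle Qv',Qv''\rangle.\tag{3}$$

### B. One Description for All Slices

Suppose that each slice has its own short description. The first lemma replaces these by a single description that serves almost all slices.

**Lemma 1.** *For all $\eta,\gamma>0$ there is $C$ with the following property. Let $X$ be an ensemble of linear maps with $\|X\|=1$, and put $\beta=\mathbb E_y\,\mathsf d(Xy;H,D)$. The values of $X$ can be partitioned into at most $e^{CH}$ cells so that*
$$\mathbb E\,{\rm dist}\big(Xy,U({\rm cell}(X),y)\big)^2\le2\beta+\eta$$
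*for some subspaces $U({\rm cell},y)$ of dimension at most $CD^2e^{\gamma H}$.*

*Proof.* Fix an integer $m$, to be chosen later. Draw independent Gaussian vectors $y_1,\dots,y_m$ and uniform signs $s_1,\dots,s_m$, and denote them collectively by $\omega$. The vector $y=m^{-1/2}\sum_js_jy_j$ is again standard Gaussian.

Let $P_j$ project onto the subspace nearest to $Xy_j$ in the optimal list for $y_j$. Define $P$ in the same way for $y$. Given $\omega$, each of these projections is a function of $X$ with at most $e^H$ values. The chain rule for mutual information gives
$$\sum_{j=1}^mI(P;P_j\mid P_1,\dots,P_{j-1},\omega)\le H.\tag{4}$$

Set
$$\Sigma_j=\mathbb E[P_j\mid P_1,\dots,P_{j-1},\omega],\qquad\tau=\frac{e^{-\gamma H-m}}{m^2D}.$$
Let $Q_j$ project onto the eigenspaces of $\Sigma_j$ with eigenvalue below $\tau$. Since ${\rm tr}\,\Sigma_j\le D$, the kernel of $Q_j$ has dimension at most $D/\tau$. Note that $Q_j$ depends only on $y_1,\dots,y_j$ and $P_1,\dots,P_{j-1}$.

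Consider the event $B_j=\{\|PQ_jP_j\|_{\rm op}>1/m\}$. If $P$ and $P_j$ were drawn independently given $(P_1,\dots,P_{j-1},\omega)$, we would have
$$\mathbb E\|PQ_jP_j\|^2=\mathbb E\,{\rm tr}(PQ_j\Sigma_jQ_j)\le\tau D.$$
Under that law $B_j$ has probability at most $e^{-\gamma H-m}$. By (1) and (4), under the true law,
$$\bar p:=\frac1m\sum_j\Pr(B_j)\le\frac{H/m+\log2}{\gamma H+m}\le\frac{1+1/\gamma}{m}.\tag{5}$$

Apply (3) to the projection $Q_j$ and the vectors
$$v_j=Xy_j,\qquad v_j'=P_jXy_j,\qquad v_j''=\sqrt m\,\mathbb E_s[s_jPXy].$$
We have $\mathbb E|v_j-v_j'|^2=\beta$. Also $v_j-v_j''=\sqrt m\,\mathbb E_s[s_j(1-P)Xy]$, so Bessel's inequality gives
$$\frac1m\sum_j\mathbb E|v_j-v_j''|^2\le\mathbb E|(1-P)Xy|^2=\beta.$$
Neither $P_j$ nor $Q_j$ depends on the signs. Hence, by Hölder's inequality and the eighth moment bound,
$$\mathbb E\langle Q_jv_j',Q_jv_j''\rangle\le\sqrt m\,\mathbb E\big[\|PQ_jP_j\|_{\rm op}|Xy||Xy_j|\big]\le\sqrt m\Big(\frac1m+4\Pr(B_j)^{3/4}\Big).$$
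Averaging over $j$ yields
$$\frac1m\sum_j\mathbb E|Q_jXy_j|^2\le2\beta+\frac2{\sqrt m}+8\sqrt m\,\bar p^{\,3/4}.$$

By (5), the right side is at most $2\beta+\eta$ for some $m=m(\eta,\gamma)$. Fix $j$ and $y_1,\dots,y_{j-1}$ for which the conditional mean of $|Q_jXy_j|^2$ obeys this bound. Partition by the values of $(P_1,\dots,P_{j-1})$, and take $U({\rm cell},y_j)=\ker Q_j$. ∎

### C. From Slices to Tensors

**Lemma 2.** *Let $T$ be an ensemble of vector-valued bilinear maps with $\|T\|=1$. Let $U_1(y),U_2(y)$ be subspaces of dimension at most $D$, and put*
$$\beta_1=\mathbb E\,{\rm dist}(T(y,\cdot),U_1(y))^2,\qquad\beta_2=\mathbb E\,{\rm dist}(T(\cdot,y),U_2(y))^2.$$
*For each $\eta>0$, some subspace $V$ of dimension at most $36D^2/\eta^2$ satisfies $\mathbb E\,{\rm dist}(T,V)^2\le\beta_1+\beta_2+\eta$.*

*Proof.* Let $\mathcal L$ be the Hilbert space of real functions of $T$, with inner product given by expectation. Operators on $\mathcal L$ act coordinatewise on vector-valued functions of $T$, and norms of such functions include the average over $T$.

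Let $P_1=P_1(y)$ project $\mathcal L$ onto $\{\langle T(y,\cdot),u\rangle:u\in U_1(y)\}$. Define $P_2=P_2(y')$ similarly for the second slot, with $y'$ independent of $y$. Both have rank at most $D$.

The projection of $T(y,\cdot)$ onto $U_1(y)$ has all its coordinates in the range of $P_1$. The same holds for the second slot. Therefore $Z=T(y,y')$ satisfies $\mathbb E_{y,y'}\|(1-P_i)Z\|^2\le\beta_i$.

Let $Q$ project onto the eigenspaces of $\mathbb E_yP_1(y)$ with eigenvalue below $\tau=\eta^2/(36D)$. Independence gives $\mathbb E\|P_1QP_2\|^2\le\tau D$. Applying the fourth moment bound twice gives $\mathbb E\|Z\|^4\le9$. By (3),
$$\|QT\|^2=\mathbb E\|QZ\|^2\le\beta_1+\beta_2+2\,\mathbb E\big[\|P_1QP_2\|_{\rm op}\|Z\|^2\big]\le\beta_1+\beta_2+\eta.$$
Let $c_i$ be an orthonormal basis of $\ker Q$, which has dimension at most $D/\tau$. Then $(1-Q)T=\sum_ic_i\,\mathbb E[c_iT]$. Take $V$ to be the span of the tensors $\mathbb E[c_iT]$. ∎

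*Proof of Proposition 1.* We use induction on $k$. The case $k=1$ is the definition of $\rho_H$.

Let $k\ge2$. Replacing $T$ by $T/\|T\|$ and reweighting its law by $\|T\|^2$ divides both sides of the claim by $\mathbb E\|T\|^2$. We may thus assume $\|T\|=1$.

Put $\eta'=\eta/7$ and $\gamma'=\gamma/6$. The slices in the first slot satisfy $\mathbb E_y\rho_H(T(y,\cdot))\le\rho_H(T)$. By induction,
$$\mathbb E_y\,\mathsf d\big(T(y,\cdot);C'H,C'e^{\gamma'H}\big)\le\eta'+4^{k-2}\rho_H(T).$$
Lemma 1, with parameters $\eta'$ and $\gamma'/C'$, gives $e^{CH}$ cells and subspaces of dimension $Ce^{3\gamma'H}$. The error is at most $3\eta'+2\cdot4^{k-2}\rho_H(T)$.

Do the same in the second slot and take the common refinement of the two partitions. Apply Lemma 2 to the conditional law of $T$ in each cell. This gives one subspace of dimension $Ce^{6\gamma'H}$ per cell, with average error at most $7\eta'+4^{k-1}\rho_H(T)$. ∎

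## V. Analysis for General Classifiers

### A. Locally Linear Representation

Identify $g\in\mathcal F_\epsilon$ with $F=g\circ G$, which preserves $L^2$ distances. The function $F$ is $\kappa$-Lipschitz. Wherever $F$ and $G$ are differentiable, and thus almost everywhere,
$$|\langle\nabla F(z),v\rangle|\le\|DG(z)v\|_\infty/\epsilon\quad\text{for all }v.\tag{6}$$
The $N$ rows of $DG(z)$ have norm at most $\sigma$ and do not depend on $g$. Inequality (6) expresses the $\ell_1$ bound on $w_{\rm eq}(x)$ in latent coordinates.

We use the Hermite expansion [20]
$$F=\sum_{j\ge0}\frac1{j!}\langle T_j,{\rm He}_j(z)\rangle,$$
where $T_j$ is a symmetric tensor of order $j$. We have $\sum_j\|T_j\|^2/j!\le1$ and $\sum_jj\|T_j\|^2/j!=\mathbb E|\nabla F|^2\le\kappa^2$. The terms of degree above $k$ therefore have total squared norm at most $\kappa^2/(k+1)$.

**Lemma 3.** *For all $j\ge1$ and $\kappa,\beta>0$ there is $C_0$ such that every ensemble in $\mathcal F_\epsilon$ satisfies $\rho_H(T_j)\le\beta$ with $H=C_0\log N$.*

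*Proof.* Put $q=j-1$ and fix $t>0$ with $qt^2<1$. With independent uniform signs $s_i$, define
$$u_g(\mathbf y)=t^{-q}\,\mathbb E_{s,z}\Big[s_1\cdots s_q\,\nabla F\Big(t\sum_{i=1}^qs_iy_i+\sqrt{1-qt^2}\,z\Big)\Big].$$
If $q=0$, this equals $T_1$.

For $q\ge1$, Mehler's formula shows that averaging over $z$ multiplies the degree $i$ Hermite term of $\nabla F$ by $(t\sqrt q)^i$ and evaluates it at $\sum_as_ay_a/\sqrt q$. Averaging over the signs retains the part that is odd in every $y_a$. This removes all terms of degree below $q$. The degree $q$ term of $\nabla F$ is $T_j(\cdot,{\rm He}_q)/q!$, and it contributes exactly $T_j(\cdot,y_1,\dots,y_q)$. Since sign averaging is an $L^2$ contraction,
$$\big(\mathbb E_{\mathbf y}|u_g(\mathbf y)-T_j(\cdot,\mathbf y)|^2\big)^{1/2}\le t^{-q}(t\sqrt q)^{q+1}\kappa.$$
Choose $t$ so that this is at most $r=\frac12\sqrt{\beta/j}$.

Now fix $\mathbf y$, and let $v$ be standard Gaussian. The right side of (6) does not depend on $g$, so
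$$\mathbb E_v\sup_g\langle u_g(\mathbf y),v\rangle\le t^{-q}\kappa\sqrt{2\log2N}.$$
By Sudakov's inequality, all the vectors $u_g(\mathbf y)$ lie within $r$ of a set of $N^{C_0}$ points. The lines through these points approximate the fiber with mean squared error at most $4r^2$. By symmetry, the same holds in each of the $j$ slots. ∎

**Proposition 2.** *For all $\kappa,\eta,\gamma>0$ there is $C$ such that every ensemble $g$ in $\mathcal F_\epsilon$ satisfies $\mathsf d(g;C\log N,CN^\gamma)\le\eta$.*

*Proof.* Choose $k$ with $\kappa^2/(k+1)\le\eta/3$. Then choose $\beta$ with $k4^k\beta\le\eta/3$, and take $C_0$ from Lemma 3, valid for all $j\le k$.

Apply Proposition 1 to each $T_j$, with parameters $\eta/3$ and $\gamma/C_0$. Send the resulting subspaces into $L^2$ by $S\mapsto\langle S,{\rm He}_j\rangle/j!$, a map of norm $1/\sqrt{j!}$. Form all sums of the constants and one subspace for each $j$. There are at most $N^C$ such sums, each of dimension at most $CN^\gamma$. The mean squared error is at most
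$$\frac\eta3+\sum_{j=1}^k\frac1{j!}\Big(\frac\eta3\mathbb E\|T_j\|^2+4^{j-1}\beta\Big)\le\eta.\qquad∎$$

### B. Making the Features Robust

The functions in these subspaces need not be robust. We replace them by averages of members of $\mathcal F_\epsilon$.

*Proof of Theorem 1.* Assume $\gamma\le1$. Apply Proposition 2 with $\eta=\delta^2/128$, and write $D=CN^\gamma$.

*Step 1: A finite net.* Let $\mathcal P\subset\mathcal F_\epsilon$ be finite and $\delta/2$-separated, and take the uniform ensemble on it. By Markov's inequality, at least half its members lie within $\delta/8$ of one of the $N^C$ subspaces. For each subspace, the projections of these nearby members are $\delta/4$-separated and lie in the unit ball. A volume bound gives
$$|\mathcal P|\le2N^C(1+8/\delta)^D.$$
We may therefore fix a maximal such $\mathcal P$. It is a $\delta/2$-net with $\log|\mathcal P|\le CN$.

*Step 2: Features for one ensemble.* Let $g$ be uniform on a nonempty subset of $\mathcal P$. Partition its values by the nearest subspace supplied by Proposition 2. Condition on one cell, with subspace $V$.

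Let $c_1,\dots,c_{D'}$, with $D'\le D$, be an orthonormal basis for the space of random variables $\{\langle g,v\rangle:v\in V\}$. Define
$$f_i(x)=\mathbb E[c_i\,g(x)],\qquad x\in\mathbb R^N.$$
Since $\mathbb E|c_i|\le1$ and $\mathcal F_\epsilon$ is convex and symmetric, $f_i\in\mathcal F_\epsilon$.

Among all expressions $\sum_ic_i\phi_i$ with fixed $\phi_i\in L^2$, the choice $\hat g=\sum_ic_if_i$ is closest to $g$ in mean square. The projection of $g$ onto $V$ is one such expression. Hence
$$\mathbb E\|g-\hat g\|^2\le\mathbb E\,{\rm dist}(g,V)^2,\qquad\mathbb E\sum_i|c_i|\le D.$$
Average over the cells and apply Markov's inequality twice. At least half the values of $g$ satisfy both $\|g-\hat g\|\le\delta/2$ and $\sum_i|c_i|\le4D$.

*Step 3: All classifiers.* Start with $\mathcal P$, and repeat Step 2 on the members not yet represented. There are at most $1+\log_2|\mathcal P|$ rounds, each adding at most $N^CD$ features. Together they form a robust $(4D,\delta)$-universal front end of polynomial size. ∎

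*Remark.* Theorems 1 and 2 extend to mixtures of a bounded number of $\sigma$-smooth distributions, such as one per class. Indeed, $L^2(\mu)$ embeds isometrically in the weighted direct sum of the component spaces, so Proposition 2 can be applied componentwise.

### C. Conventional Training

*Proof of Theorem 2.* Use Theorem 1 with exponent $\gamma/3$, so that $K=CN^{\gamma/3}$.

Given any classifier $h$, let $A_\pm$ be the set of points on whose closed $\epsilon$-ball $h$ equals $\pm1$. These two sets are at least $2\epsilon$ apart. Thus
$$g(x)=\max\{-1,\ 1-{\rm dist}_\infty(x,A_+)/\epsilon\}$$
belongs to $\mathcal F_\epsilon$ and equals $\pm1$ on $A_\pm$. Its hinge loss $\mathbb E(1-lg(x))_+$ is at most $2\,{\rm Risk}(h,\epsilon)$. By universality, the least hinge loss over $\|w\|_1\le K$ is at most $2\,{\rm Risk}^*(\epsilon)+\delta$.

The Rademacher bound for $\ell_1$-constrained linear predictors [21, Ch. 26] bounds the expected excess loss of $\hat w$ by $O(K\sqrt{\log(2M)/N^\gamma})=o(1)$.

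By (2), an attack of budget $\epsilon N^{-\gamma}$ changes the output by at most $\theta=KN^{-\gamma}=o(1)$. It can succeed only if $l(\hat w^Tf(x)-b)\le\theta$. The probability of this over $b$ is at most $\frac12(1-l\hat w^Tf(x))_++\theta/2$. Taking expectations bounds the risk by ${\rm Risk}^*(\epsilon)+\delta/2+o(1)$. ∎

## VI. Converse Results

**Theorem 4.** *Let $\sigma=1$, $\epsilon=1/\kappa$ and $\kappa\ge4$. The following hold for $(K,1/5)$-universal front ends, robust or not.*

*(a) For $\mu=\mathcal N(0,I_N)$, we have $M\ge\frac12\binom Nq$ for every integer $1\le q\le\min(N,\kappa/2)$.*

*(b) For fixed $\kappa$ and large $N$, some $1$-smooth $\mu$ forces $K^2\log(2M)\ge c(\log N)^k$, where $k=\lfloor\kappa^2/16\rfloor$.*

*(c) For large $N$, a front end that is universal for all $1$-smooth $\mu$ simultaneously has $M\ge\exp(N^{1/4})$ or $K\ge N^{1/4}/10$.*

By (a), overcompleteness is necessary, and polynomial size cannot be guaranteed unless $\sigma/\epsilon$ is bounded. By (b), when $k\ge2$, a front end of polynomial size loses a power of $\log N$ in the certificate (2). In particular, it cannot simply list a net of robust classifiers. By (c), the front end must depend on the data.

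*Proof.* (a) For $|S|=q$, let
$$g_S(x)=\min\Big\{1,\kappa\min_{i\in S}|x_i|\Big\}\prod_{i\in S}{\rm sgn}(x_i).$$
These functions lie in $\mathcal F_\epsilon$, are orthogonal, and have $\|g_S\|^2\ge1-q/\kappa\ge1/2$. Each therefore has at least half its squared norm in the span of the features. Bessel's inequality gives the claim.

(b) Put $m=\lfloor\log N/(k\log5)\rfloor$ and $z=(z_1,\dots,z_k)\in(\mathbb R^m)^k$. Let the pixels be the inner products of $z$ with a $1/2$-net of the unit sphere, with repetitions as needed. Then $G$ is linear and $|z|/2\le\|G(z)\|_\infty\le|z|$.

Let $W$ be a tensor of order $k$ with independent standard Gaussian entries, and put $p_W(z)=m^{-k/2}W(z_1,\dots,z_k)$. Conditioning on $z$ shows that, as $m\to\infty$, $p_W(z)$ tends in law to $\mathcal N(0,1)$ and $|\nabla p_W(z)|^2\to k$ in probability.

A net argument shows that, with probability $1-o(1)$, the form $W$ is $O_k(\sqrt m)$ on all tuples of unit vectors. On this event, the Hessian of $p_W$ has operator norm $O_k(m^{-1/2})$ on the convex set $\max_i|z_i|\le2\sqrt m$. Let $\Omega_W$ be the part of this set where $|\nabla p_W|\le\frac32\sqrt k$.

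Let $\chi$ clip to $[-1,1]$. The function $\chi(p_W)$ is $2\sqrt k$-Lipschitz on $\Omega_W$: use the Hessian bound at distances below $1$, and boundedness otherwise. As a function of the pixels it is $4\sqrt k$-Lipschitz, so it extends to some $g_W\in\mathcal F_\epsilon$. Set $g_W=0$ off the event above. For $Z\sim\mathcal N(0,1)$,
$$\mathbb E_W\langle g_W,p_W\rangle\to\mathbb E[Z\chi(Z)]>0.68.$$
Each $\langle f_a,p_W\rangle$ is a centered Gaussian of variance at most $m^{-k}$. Universality therefore bounds the left side by $1/5+K\sqrt{2\log(2M)/m^k}$.

(c) Choose $t$ with $\Pr(z_i>t)=N^{-0.9}$. For $s\in\{\pm1\}^N$, consider the $1$-smooth data
$$x_i=\min\{1,(s_iz_0)_+,(z_i-t)_+\}.$$
Let $g(x)=\chi(\max_{i:s_i=1}x_i)$. Suppose at least $N/3$ signs are positive. Since $\Pr(z_i>t+1)=N^{-0.9-o(1)}$, we have $g(x)=\min\{1,(z_0)_+\}$ with probability $1-o(1)$. Thus $\mathbb E[g(x)\,{\rm sgn}(z_0)]\ge0.3$.

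For a fixed feature $f_a$, the correlation $\mathbb E[f_a(x)\,{\rm sgn}(z_0)]$ is odd in $s$. Changing one sign changes it by at most $2N^{-0.9}$. By the bounded differences inequality, its magnitude exceeds $N^{-1/4}$ with probability at most $2\exp(-N^{0.3}/2)$ over uniform $s$.

If $M<\exp(N^{1/4})$, some $s$ with at least $N/3$ positive signs makes all $M$ correlations at most $N^{-1/4}$ in magnitude. Then $0.3\le1/5+KN^{-1/4}$. ∎

## VII. Conclusions

For smoothly generated data, robustness can be placed entirely in a label-free front end of polynomial size. Each task then needs only a linear program on clean examples, at the cost of an arbitrarily small power of $N$ in the attack budget. The two ingredients suggested in [4], adaptation to the data and overcompleteness, are both necessary for a universal front end.

Two questions remain open. We do not know whether the robustness of Theorem 1 and the polylogarithmic sparsity of Theorem 3 can be achieved together. We also do not know for which generators the front end can be computed efficiently.

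## Appendix: Proof of Theorem 3

### A. Small Fibers Force Low Rank

A split of the slots into nonempty sets $I,J$ turns a tensor into a matrix. Let $\|S\|_{(r)}$ be the largest Hilbert–Schmidt norm, over all splits, of the rank $r$ singular value truncation of $S$. For order one, set it to zero. Write $Y[\mathbf y]=Y^{(1)}(\mathbf y)$.

**Lemma 4.** *For all $k\ge1$ and $\alpha>0$ there is $c>0$ with the following property. Suppose tensors $Y,S$ of order $k$ satisfy $\|Y\|,\|S\|\le1$, $\langle Y,S\rangle\ge\alpha$ and $\|S\|_{(r)}\le c$, where $r\ge1/c$. Then $\Pr(|Y[\mathbf y]|<c)\le e^{-cr}$.*

*Proof.* For $k=1$, take $c=\alpha$. For $k\ge2$, let $c'$ be the constant for $(k-1,\alpha/8)$. Write $S(y)$ for contraction of the last slot. We first claim that, for $c\le1$,
$$\mathbb E\|S(y)\|_{(r)}^2\le12\cdot2^kc.\tag{7}$$

Fix a split $I,J$ of the first $k-1$ slots. Obtain $S'$ by projecting out the $r$ leading singular directions of $S$ on $I$, and likewise on $J$. Then $\|S-S'\|\le2c$. Write $S'(y)=\sum_iy_iS_i$ as a matrix, with the $y_i$ here denoting the coordinates of $y$. Both $\sum_iS_iS_i^T$ and $\sum_iS_i^TS_i$ have trace at most $1$ and operator norm at most $c^2/r$. Wick's formula and Cauchy–Schwarz give
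$$\mathbb E\,{\rm tr}\big[(S'(y)S'(y)^T)^2\big]\le\Big\|\sum_iS_iS_i^T\Big\|^2+2\Big\|\sum_iS_i^TS_i\Big\|^2\le\frac{3c^2}r.$$
The $r$ largest squared singular values of $S'(y)$ therefore have expected sum at most $\sqrt3c$. Restoring $S-S'$ and summing over splits proves (7). Take $c$ small enough that (7) is at most $c'^2$.

Obtain $Y'$ from $Y$ by projecting out its $r$ leading singular directions in the last slot. Then $\|Y'(y)\|\le|y|/\sqrt r$ and $\langle Y',S\rangle\ge\alpha-c$. By Anderson's inequality, shifting a centered Gaussian cannot increase its probability of lying in a centered ball. It thus suffices to prove the conclusion for $Y'$.

Let $\psi(y)$ be the supremum of $\langle Y'(y),S''\rangle$ over $\|S''\|\le1$ and $\|S''\|_{(r)}\le c'$. Then
$$\alpha-c\le\mathbb E\Big[\psi(y)\max\big\{\|S(y)\|,\|S(y)\|_{(r)}/c'\big\}\Big]\le\sqrt{2\,\mathbb E\psi^2}.$$
Both $\psi(y)$ and $\|Y'(y)\|$ are $r^{-1/2}$-Lipschitz. For small $c$, Gaussian concentration [5] gives $\psi(y)\ge\alpha/4$ and $\|Y'(y)\|\le2$, except with probability $2e^{-c''r}$, where $c''$ depends only on $\alpha$.

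Apply the induction hypothesis to $Y'(y)/2$. The total failure probability is at most $2e^{-c''r}+e^{-c'r}$, which is at most $e^{-cr}$ for small $c$ and $r\ge1/c$. ∎

### B. Sparse Approximation of Tensors

For a list $\mathcal D$ of unit tensors, let $\|A\|_{\mathcal D}$ be the least $\ell_1$ norm of coefficients expressing $A$ in $\mathcal D$.

**Proposition 3.** *For all $k\ge1$ and $\eta>0$ there is $C$ with the following property. For every $H\ge2$ and every ensemble $T$ of order $k$, there are a list $\mathcal D$ of size at most $e^{CH}$ and an approximation $A=A(T)$ such that*
$$\mathbb E\|T-A\|^2+H^{-C}\,\mathbb E\|A\|_{\mathcal D}^2\le\eta\,\mathbb E\|T\|^2+C\rho_H(T).$$

*Proof.* For $k=1$, project onto the nearest listed line. We proceed by induction. As in Proposition 1, assume $\|T\|=1$. We may also assume $\rho_H(T)\le\rho_0$, for a constant $\rho_0(k,\eta)$ chosen last, since otherwise $A=0$ works. It suffices to bound the left side by $7\eta$.

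*Step 1: Centers.* Take $c$ from Lemma 4 with $\alpha=\eta/4$, and set $\beta=c/4$. Call a value of $T$ *good* if the mean squared distance of $T[\mathbf y]$ from the optimal list of lines is at most $\beta^2$. For small $\rho_0$, the other values have total probability at most $\eta$. We approximate those by zero, and set all auxiliary tensors below to zero for them.

If $T$ is good, then with probability at least $1/2$ its fiber has norm at most $2$ and lies within $2\beta$ of a listed line. Discretizing the lines, it then lies within $3\beta$ of one of $\ell=O(e^H)$ points depending only on $\mathbf y$.

Say that $T,T'$ are *linked* if $\Pr(|(T-T')[\mathbf y]|\le6\beta)\ge1/(8\ell)$. Among $m$ pairwise unlinked good tensors, count the ordered pairs assigned to the same point. The expected count is at least $(m/2)^2/\ell$ and at most $m+m^2/(8\ell)$. Hence $m\le8\ell$.

Take a maximal unlinked family as centers. Each good $T$ is linked to a center $T'$; put $Y=T-T'$. Choose $r=O(H)$ with $r\ge1/c$ and $e^{-cr}<1/(8\ell)$. Lemma 4, applied to $Y/2$ and $R/2$, shows that
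$$\|R\|\le2,\quad\langle R,Y\rangle\ge\eta\quad\Longrightarrow\quad\|R\|_{(r)}>c.\tag{8}$$

*Step 2: A low-rank part of the residual.* We maintain a list $\mathcal D$ of size $e^{O(H)}$ containing the centers, and an approximation $A$ to $Y$ with $\|A\|_{\mathcal D}\le H^{O(1)}$. Initially $A=0$.

Each round begins by replacing $A$ with the point of the segment $[0,A]$ nearest to $Y$. The residual $R=Y-A$ then satisfies $\|R\|\le2$ and $\langle R,Y\rangle\ge\|R\|^2$. Stop if $\mathbb E\|R\|^2\le5\eta$.

Otherwise $\Pr(\|R\|^2\ge\eta)\ge\eta$. By (8), for some fixed split $I,J$, the rank $r$ truncation $L$ of $R$ satisfies
$$\mathbb E\|L\|^2\ge\lambda:=2^{-k}c^2\eta.$$
Write $L=RP$, where $P$ is a projection of rank at most $r$.

*Step 3: Capturing that part.* Draw $\xi_1,\dots,\xi_s$ independently, each a tensor product of independent Gaussian vectors on $J$. Apply the induction hypothesis to each ensemble $T\xi_i$, and subtract $(T'+A)\xi_i$ from its approximation. We obtain tensors $v_i$ with
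$$\mathbb E\|R\xi_i-v_i\|^2\le\zeta,\qquad\mathbb E\|v_i\|_{\mathcal D_I}^2\le H^{O(1)}.$$
Here $\mathcal D_I$ consists of the inductive lists and the normalized contractions of members of $\mathcal D$. The constant $\zeta$ can be made arbitrarily small, uniformly over rounds, by choosing first the inductive accuracy and then $\rho_0$.

Let $\Pi_I$ project onto the left singular directions of $[v_1,\dots,v_s]$ with singular value at least $\sqrt\zeta$. Then $X=(1-\Pi_I)R$ satisfies $\mathbb E\|X\xi_i\|^2\le4\zeta$. With $\hat\Sigma=s^{-1}\sum_i\xi_i\xi_i^T$,
$$\|(1-\Pi_I)L\|^2=\langle XP,L\rangle=\frac1s\sum_i\langle X\xi_i,L\xi_i\rangle+\langle X(1-\hat\Sigma)P,L\rangle.$$
The fourth moment bound gives $\mathbb E\|R(1-\hat\Sigma)P\|^2\le4\cdot3^kr/s$. The displayed quantity therefore has mean at most $4\sqrt\zeta+4\sqrt{3^kr/s}$. Choose $\zeta$ and $s=O(H)$ to make this at most $(\lambda/8)^2$.

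Construct $v_j'$, $\mathcal D_J$ and $\Pi_J$ in the same way on the other side, and set $B=\Pi_IR\Pi_J$. Then
$$\lambda\le\mathbb E\langle R,L\rangle\le\mathbb E\langle B,L\rangle+2\,\mathbb E\|L-\Pi_IL\Pi_J\|\le2\,\mathbb E\|B\|+\lambda/2.$$
Thus $\mathbb E\|B\|^2\ge\lambda^2/16$, while $\|R-B\|^2=\|R\|^2-\|B\|^2$.

The tensor $B$ is a combination of the $v_i\otimes v_j'$ with coefficients at most $2/\zeta$ in magnitude. Add the products $\mathcal D_I\otimes\mathcal D_J$ to $\mathcal D$. Then $\mathbb E\|B\|_{\mathcal D}\le H^{O(1)}$. Replace $B$ by zero whenever its norm exceeds this bound by a factor $128/\lambda^2$. This leaves $\mathbb E\|B\|^2\ge\lambda^2/32$. Fix Gaussian samples for which this holds, and add $B$ to $A$.

Each round decreases $\mathbb E\|R\|^2$ by at least $\lambda^2/32$. The number of rounds is therefore bounded in terms of $k$ and $\eta$, and the size bounds persist. At termination, $T'+A$ has mean squared error at most $6\eta$, including the values that are not good. Taking $C$ large makes the penalty term at most $\eta$. ∎

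### C. Completing the Proof

Repeat the proof of Proposition 2 with Proposition 3 in place of Proposition 1. Any ensemble in $\mathcal F_\epsilon$ is then approximated, to any fixed mean squared error, from a list of $N^C$ polynomials $\phi(z)$ of degree at most $k$ and norm at most $1$. The coefficients have root mean squared $\ell_1$ norm at most $\Lambda=C(\log N)^C$.

Replace each $\phi$ by $\mathbb E[\phi(z)\mid G(z)=x]$. This cannot increase the error, because $g$ is a function of $x$. Gaussian hypercontractivity [20] bounds the $L^4$ norms of these features by $3^{k/2}$. Clipping at $\pm t$ therefore changes each by at most $3^k/t$ in $L^2$. Take $t$ to be a large constant multiple of $\Lambda$, and rescale the clipped features to $[-1,1]$.

Markov's inequality and the halving argument of Theorem 1, applied to a $\delta/4$-net, now give $N^C$ features. They represent every $g\in\mathcal F_\epsilon$ within $\delta/2$, with $\|w\|_1\le C\Lambda^2$.

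Finally, use Maurey's argument: sample $K$ features independently with probabilities proportional to $|w_a|$. Their signed and rescaled average is an unbiased estimate of $w^Tf$, with mean squared error at most $\|w\|_1^2/K$ and no larger $\ell_1$ norm. Taking $K=C\Lambda^4$ proves Theorem 3. ∎
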